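\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sL}{\mathscr{L}}

\begin{document}

\title{\bf An elementary proof of the error bound for improved spectral clustering under the degree-corrected stochastic blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The improved spectral clustering (ISC) method of Qing and Wang applies k-means to the normalized rows of $K+1$ eigenvalue-weighted eigenvectors of a regularized Laplacian. We give a short, self-contained proof of their bound on its Hamming error rate under the degree-corrected stochastic block model (DCSBM). The proof compares the sample and population Laplacians on the \emph{sample} eigenvectors, and it controls all the randomness by one crude count of walks. It needs no eigenvector perturbation theorem, no formula for the population eigenvectors and no matrix concentration inequality. The resulting bound improves the original by a factor of at least $K/2$, and it holds for all values of the regularizer at once, including the data-dependent value used by ISC.
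\end{abstract}

\textbf{Keywords:} Community detection; spectral clustering; degree-corrected stochastic blockmodel; regularized Laplacian matrix; moment method

\section{Introduction}

Community detection asks for the hidden groups of a network, given only its edges. Its usual testing grounds are the stochastic block model (\citealp{SBM}) and the DCSBM (\citealp{DCSBM}), in which each node has its own degree parameter. Spectral methods for the DCSBM with $K$ communities include SCORE (\citealp{SCORE}) and regularized spectral clustering (\citealp{RSC}). SCORE+ (\citealp{SCOREplus}) and ISC (\citealp{ISC}) weight the eigenvectors by their eigenvalues and admit a $(K+1)$-th eigenvector. The main theorem of \citet{ISC}, their Theorem 1, bounds the Hamming error rate of ISC.

\citet{ISC} approach that theorem through five lemmas, which describe the population eigenvectors and then compare sample and population eigenvalues and eigenvectors. (The version we consulted states these results without proofs.) The plan follows \citet{RSC}, whose concentration theorem for the Laplacian extends the matrix concentration arguments of \citet{Oliveira} and \citet{CR}. For the adjacency matrix, \citet{ZA} analyze eigenvalue-weighted embeddings by treating them as isometric copies of a low-rank approximation. Their argument, combined with the concentration theorem of \citet{RSC}, is the shortest earlier route to such a bound that we know. It still rests on matrix concentration, and it requires a non-random regularizer. Recently \citet{Li} analyzed ISC without a random model, but they compare its output with a partition of minimal conductance and obtain a different bound.

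In this paper we prove the theorem of \citet{ISC} from first principles. Beyond routine linear algebra, we use only Markov's inequality and Weyl's inequality. Several ideas are borrowed. Projecting onto sample eigenvectors goes back at least to \citet{McSherry}, and our Lemma \ref{embed} is a close relative of the argument of \citet{ZA}. Counting walks in which every edge is repeated is the method of \citet{FK}, applied to Laplacians by \citet{CLV} and \citet{LP}. The rescaling by degrees in Lemma \ref{conc} is that of \citet{Oliveira}, \citet{CR} and \citet{RSC}. The final k-means argument is standard (\citealp[Lemma 5.3]{LR}). Our contribution is to show how little of each is needed, and to cover the random regularizer.

Section \ref{secmot} explains the two simplifications. Section \ref{secsetup} fixes the model and the algorithm, Section \ref{sectheory} contains the whole proof, and Section \ref{secdisc} comments on its scope.

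\section{Motivation}\label{secmot}

Let $L$ be the regularized Laplacian, $\sL$ its population version, and $\hat U$ the matrix of the $K+1$ leading eigenvectors of $L$. Weighting eigenvectors by their eigenvalues is the same as multiplying them by $L$, so the ISC embedding is $\hat X=L\hat U$. We compare it with
\[
Y=\sL\hat U,\qquad\text{for which}\qquad \hat X-Y=(L-\sL)\hat U .
\]
Whatever $\hat U$ may be, the rows of $Y$ in one community point in one direction. The dependence of $\hat U$ on the data is therefore harmless. There are no eigenvectors to match or rotate, no low-rank approximation to form, and the extra eigenvector needs no separate treatment.

It remains to bound $\|L-\sL\|$. The bound we are aiming for contains a factor $\log n$, so the delicate part of the moment method can be skipped. It is enough to know whether each step of a walk uses a new edge or an old one. The same count controls the degrees, and so it replaces both the matrix and the scalar Chernoff inequalities.

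\section{Problem setup and the ISC algorithm}\label{secsetup}

For a matrix $M$, we write $M'$ for its transpose, $M_i$ for its $i$-th row, $\|M\|$ and $\|M\|_F$ for its spectral and Frobenius norms, and $\sigma_k(M)$ for its $k$-th largest singular value. If $M$ has no zero row, $M^*$ is $M$ with each row scaled to unit length. Eigenvalues are ordered by decreasing magnitude, with ties broken arbitrarily. Weyl's inequality states that $|\sigma_k(M)-\sigma_k(N)|\le\|M-N\|$ for matrices of the same size.

\subsection{The degree-corrected stochastic block model}

Node $i\in\{1,\dots,n\}$ has a label $\ell(i)\in\{1,\dots,K\}$ and a parameter $\theta_i>0$. Community $k$ has $n_k\ge1$ nodes, and $n_{\min}=\min_k n_k$. We take $2\le K<n$, since no node can be misclassified when $K=1$. Let $P$ be a symmetric, nonnegative, nonsingular $K\times K$ matrix, and suppose that
\[
\Omega_{ij}=\theta_i\theta_jP_{\ell(i)\ell(j)}\in[0,1]\qquad(1\le i,j\le n).
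\]
The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli$(\Omega_{ij})$ variables. Let $D$ and $\sD$ be the diagonal matrices of the row sums of $A$ and $\Omega$.

\subsection{The algorithm: ISC}

Given a regularizer $\tau>0$, the algorithm has four steps.

\textbf{Step 1}: Form $L=D_\tau^{-1/2}AD_\tau^{-1/2}$, where $D_\tau=D+\tau I$.

\textbf{Step 2}: Let $\hat\lambda_1,\dots,\hat\lambda_{K+1}$ be the leading eigenvalues of $L$, and let the columns of $\hat U$ be corresponding orthonormal eigenvectors. Put $\hat X=\hat U\,\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_{K+1})$.

\textbf{Step 3}: Normalize the rows to obtain $\hat X^*$.

\textbf{Step 4}: Solve the k-means problem, that is, choose labels $\hat\ell(i)\in\{1,\dots,K\}$ and centers $c_1,\dots,c_K$ minimizing $\sum_i\|\hat X^*_i-c_{\hat\ell(i)}\|^2$.

\citet{ISC} take $\tau=\delta d$, where $\delta>0$ and $d$ is the average of the largest and smallest observed degrees. We treat all $\tau>0$ simultaneously, so it does not matter whether $d$ is regarded as random or as a fixed tuning parameter. The dependence on $\tau$ is mostly suppressed in the notation.

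\section{Theoretical Results}\label{sectheory}

\subsection{Population analysis}

Put $\sD_\tau=\sD+\tau I$ and $\sL=\sD_\tau^{-1/2}\Omega\sD_\tau^{-1/2}$. This matrix has rank $K$. Let $\lambda_1,\dots,\lambda_K$ be its nonzero eigenvalues, with orthonormal eigenvectors $\eta_1,\dots,\eta_K$, and let $X=[\lambda_1\eta_1,\dots,\lambda_K\eta_K,0]$. The matrix $X$ is needed only to define
\[
m=\min_i\min\{\|\hat X_i\|,\|X_i\|\}.
\]
If $m=0$, all bounds involving $1/m$ are read as $+\infty$. Each of $L$ and $\sL$ is symmetric and similar to a nonnegative matrix with row sums at most one, so
\[
\|L\|\le1,\qquad\|\sL\|\le1 .
\]
The first lemma shows that $\sL$ separates the communities on any orthonormal frame on which it has full rank.

\begin{lem}\label{pop}
Let $U$ be an $n\times(K+1)$ matrix with orthonormal columns, let $Y=\sL U$, and suppose that $\sigma_K(Y)>0$. Then $Y$ has no zero row. Moreover, $Y_i^*=Y_j^*$ if $\ell(i)=\ell(j)$, and $\|Y_i^*-Y_j^*\|\ge\sqrt2\,\sigma_K(Y)$ otherwise.
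\end{lem}

\begin{proof}
Row $i$ of $\sL$, and hence of $Y$, is a positive multiple of a vector that depends only on $\ell(i)$. For $Y$, none of these $K$ vectors is zero, because $Y$ has rank $K$. Thus $Y=\Gamma C$, where $C$ has $K$ unit rows, $Y_i^*=C_{\ell(i)}$, and $\Gamma_{ik}=\|Y_i\|\,1\{\ell(i)=k\}$.

The length of column $k$ of $\Gamma$ is the spectral norm of the rank-one submatrix of $Y$ formed by community $k$, so it is at most $\|Y\|\le1$. The columns of $\Gamma$ have disjoint supports, so $\|\Gamma\|\le1$. For $k\ne l$ we conclude that
\[
\sigma_K(Y)\le\sigma_K(C)=\min_{\|x\|=1}\|x'C\|\le\|C_k-C_l\|/\sqrt2 .\qedhere
\]
\end{proof}

\subsection{Characterization of the matrix $\hat X^*$}

Let $W=A-\E A$. The next lemma contains the only probabilistic estimate in the paper.

\begin{lem}\label{walk}
Let $p\le s$ be positive integers, $h_i=\max\{\sD_{ii},s\}$ and $H=\mathrm{diag}(h_1,\dots,h_n)$. With probability at least $1-2ne^{-p}$,
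\[
\|H^{-1/2}WH^{-1/2}\|\le\sqrt{4ep/s}\qquad\text{and}\qquad
\max_i\frac{|\sum_jW_{ij}|}{h_i}\le\sqrt{4ep/s}.
\]
\end{lem}

\begin{proof}
Let $R=H^{-1}W$. We claim that, for every node $i$,
\begin{equation}\label{moments}
\E\,(R^{2p})_{ii}\le(4p/s)^p\qquad\text{and}\qquad\E\Big(\sum_jR_{ij}\Big)^{2p}\le(4p/s)^p .
\end{equation}
The symmetric matrix $H^{-1/2}WH^{-1/2}$ is similar to $R$, so the $2p$-th power of its norm is at most $\mathrm{tr}\,R^{2p}$. Given (\ref{moments}), Markov's inequality therefore shows that each assertion of the lemma fails with probability at most $ne^{-p}$.

Both expectations in (\ref{moments}) are sums of terms $\E\prod_{t=1}^{2p}W_{i_tj_t}/h_{i_t}$, indexed by sequences $j_1,\dots,j_{2p}$. In the first, $i_1=j_{2p}=i$ and $i_t=j_{t-1}$ for $t>1$. In the second, $i_t=i$ for all $t$. In either case $i_t$ is determined by the steps before $t$. Call step $t$ \emph{old} if the pair $\{i_t,j_t\}$ occurred at an earlier step, and \emph{new} otherwise.

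The entries of $W$ above the diagonal are independent and centered, and its diagonal is zero. Hence a term vanishes if some pair occurs exactly once, and we discard such sequences. Every remaining sequence has at most $p$ distinct pairs, and so at least $p$ old steps. For $k\ge2$ we have $\E|W_{uv}|^k\le\E W_{uv}^2\le\Omega_{uv}$. Thus its term is at most the product of the weights
\[
\Omega_{i_tj_t}/h_{i_t}\ \text{ for each new step},\qquad 1/s\ \text{ for each old step}.
\]
Fix the positions of the old steps, in one of at most $2^{2p}$ ways, and sum over $j_{2p},\dots,j_1$ in this order. Given the earlier steps, the choices for a new step have total weight at most $\sD_{i_ti_t}/h_{i_t}\le1$. The choices for an old step have total weight at most $p/s\le1$, since it reuses one of at most $p$ pairs and that pair determines $j_t$. The whole sum is at most $4^p(p/s)^p$.
\end{proof}

From now on fix $\epsilon\in(0,1)$, and write
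\[
\Delta=\tau+\min_i\sD_{ii},\qquad a=\sqrt{\frac{3\log(4n/\epsilon)}{\Delta}}.
\]

\begin{lem}\label{conc}
With probability at least $1-\epsilon/2$, we have $\|L-\sL\|\le10a$ for every $\tau>0$ such that $a\le1/8$.
\end{lem}

\begin{proof}
Take $p=\lfloor3\log(4n/\epsilon)\rfloor$. The conclusion of Lemma \ref{walk} holds for all integers $s$ with $p\le s\le n^2$, except with probability at most $2n^3e^{-p}\le e\epsilon^3/32<\epsilon/2$. Assume that it does, and let $\tau$ satisfy $a\le1/8$, so that $\Delta\ge64p$. Then
\[
\|\sD_\tau^{-1/2}W\sD_\tau^{-1/2}\|\le\sqrt{12}\,a\qquad\text{and}\qquad\max_i\frac{|\sum_jW_{ij}|}{\sD_{ii}+\tau}\le\sqrt{12}\,a .
\]
Indeed, if $\Delta\le n^2$, use $s=\lfloor\Delta\rfloor$, for which $h_i\le\sD_{ii}+\tau$ and $4ep/s\le12p/\Delta\le12a^2$. If $\Delta>n^2$, both quantities are at most $n/\Delta\le\Delta^{-1/2}\le a$, because $|W_{ij}|\le1$.

The matrix $A-\Omega$ differs from $W$ only by the diagonal of $\Omega$. Replacing $W$ by $A-\Omega$ thus changes each quantity by at most $1/\Delta\le a/8$. With $S=D_\tau^{1/2}\sD_\tau^{-1/2}$, the two bounds become
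\[
\|SLS-\sL\|\le4a\qquad\text{and}\qquad\max_i|S_{ii}^2-1|\le4a\le1/2 .
\]
The second gives $\|S\|\le1.25$ and $\|I-S\|\le4a/(1+\sqrt{1/2})\le2.4a$. Since $\|L\|\le1$,
\[
\|L-SLS\|=\|(I-S)L+SL(I-S)\|\le2.25\cdot2.4a\le6a .\qedhere
\]
\end{proof}

The comparison announced in Section \ref{secmot} is deterministic.

\begin{lem}\label{embed}
Let $Y=\sL\hat U$ and $\rho=\|L-\sL\|$. If $m>0$ and $2\rho<|\lambda_K|$, then
\[
\sigma_K(Y)\ge|\lambda_K|-2\rho\qquad\text{and}\qquad\|\hat X^*-Y^*\|_F\le2\sqrt{K+1}\,\rho/m .
\]
\end{lem}

\begin{proof}
The matrix $\hat X-Y=(L-\sL)\hat U$ has $K+1$ columns and spectral norm at most $\rho$, so its Frobenius norm is at most $\sqrt{K+1}\,\rho$. Two uses of Weyl's inequality give
\[
\sigma_K(Y)\ge\sigma_K(\hat X)-\rho=\sigma_K(L)-\rho\ge|\lambda_K|-2\rho>0 .
\]
In particular $Y^*$ is defined, by Lemma \ref{pop}. Now apply to each row the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$, which follows by adding and subtracting $y/\|x\|$.
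\end{proof}

\subsection{Bound of the Hamming error rate}

The Hamming error rate of the output $\hat\ell$ is
\[
\mathrm{Hamm}_n(\hat\ell,\ell)=\frac1n\min_\pi\#\{i:\hat\ell(i)\ne\pi(\ell(i))\},
\]
where $\pi$ ranges over the permutations of $\{1,\dots,K\}$. With $\tau=\delta d$, the quantity in Theorem 1 of \citet{ISC} is
\[
err_n=\frac4{m^2}\Big[\sqrt{16Ka^2+\hat\lambda_{K+1}^2}+\frac{32Ka}{|\lambda_K|}\Big]^2 .
\]
(Their $N$ is $n$, and their assumptions force $\lambda_K>0$.) Their theorem asserts that $\mathrm{Hamm}_n(\hat\ell,\ell)\le err_n/n$ with probability at least $1-\epsilon$ for large $n$, provided that (a) $a\le\lambda_K/8$, (b) $a<1$, and $err_n/n_{\min}\to0$. We prove the following stronger statement.

\begin{thm}\label{main}
Set
\[
b_n=\frac{5000\,(K+1)\,a^2}{m^2\lambda_K^2}.
\]
Then $b_n\le(2/K)\,err_n\le err_n$. Under the DCSBM, with probability at least $1-\epsilon/2$, the following holds for all $\tau>0$: if $b_n<n_{\min}$, and in particular if $err_n<n_{\min}$, then every output $\hat\ell$ of ISC satisfies
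\[
\mathrm{Hamm}_n(\hat\ell,\ell)\le b_n/n\le err_n/n .
\]
\end{thm}

\begin{proof}
The first claim follows from $err_n\ge4096K^2a^2/(m^2\lambda_K^2)$ and $5000(K+1)\le8192K$.

Work on the event of Lemma \ref{conc}, and suppose that $b_n<n_{\min}$. We have $nm^2\le\|X\|_F^2\le K$ and $n_{\min}\le n/K$, so $m^2b_n<1$. This forces $a\le|\lambda_K|/100\le1/100$, and hence $\|L-\sL\|\le10a\le|\lambda_K|/10$. By Lemma \ref{embed}, the matrix $Y=\sL\hat U$ satisfies
\[
\sigma:=\sigma_K(Y)\ge0.8|\lambda_K|,\qquad\|\hat X^*-Y^*\|_F^2\le400(K+1)a^2/m^2 .
\]

Let $G$ be the matrix with rows $G_i=c_{\hat\ell(i)}$. By Lemma \ref{pop}, $Y^*$ has $K$ distinct rows, so it is a competitor in Step 4. Therefore $\|G-\hat X^*\|_F\le\|Y^*-\hat X^*\|_F$, and $\|G-Y^*\|_F\le2\|\hat X^*-Y^*\|_F$. Call node $i$ \emph{good} if $\|G_i-Y_i^*\|<\sigma/\sqrt2$. The number of nodes that are not good is at most
\[
\frac{2\|G-Y^*\|_F^2}{\sigma^2}\le\frac{8\cdot400(K+1)a^2}{0.64\,m^2\lambda_K^2}=b_n<n_{\min}.
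\]
So every community contains a good node. Two good nodes $i,j$ with the same estimated label satisfy $\|Y_i^*-Y_j^*\|<\sqrt2\,\sigma$, and so they lie in the same community by Lemma \ref{pop}. The sets of estimated labels carried by the good nodes of the $K$ communities are thus nonempty, disjoint subsets of $\{1,\dots,K\}$. Each must be a singleton $\{\pi(k)\}$, and $\pi$ is a permutation with $\hat\ell(i)=\pi(\ell(i))$ for every good node $i$.
\end{proof}

Theorem \ref{main} contains the theorem of \citet{ISC}. Take $\tau=\delta d$. Their condition $err_n/n_{\min}\to0$ gives $err_n<n_{\min}$ for large $n$, and assumptions (a) and (b) are not needed. If the convergence is understood in probability, with $\epsilon$ fixed, then the event $err_n\ge n_{\min}$ eventually has probability below $\epsilon/2$. The bound then still holds with probability at least $1-\epsilon$.

\begin{rem}
\citet{ISC} define the Hamming error as a sum of mismatch probabilities, but they bound it by the random variable $err_n/n$ on an event of probability $1-\epsilon$. We accordingly take those probabilities conditionally on the run of the algorithm. This gives the definition above, which is also the error rate of their experiments. An averaged bound follows at once: for any constant $0\le\beta<n_{\min}$,
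\[
\E\,\mathrm{Hamm}_n(\hat\ell,\ell)\le\beta/n+\Pr(b_n>\beta)+\epsilon/2 .
\]
\end{rem}

\section{Discussion}\label{secdisc}

We have derived the error bound for ISC from the identity $\hat X=L\hat U$ and one moment estimate. The argument removes the term $\hat\lambda_{K+1}$ from the bound, replaces $K^2$ by a multiple of $K$, and allows negative or repeated population eigenvalues. The price of the crude count is the constant $10$ in Lemma \ref{conc}, where \citet[Theorem 4.1]{RSC} have $4$ for a fixed regularizer. The final bound absorbs this loss.

The proof also shows the limits of the theorem. On the event of Lemma \ref{conc}, the condition $b_n<n_{\min}$ and Weyl's inequality give $|\hat\lambda_{K+1}|\le|\lambda_K|/10$ and $|\hat\lambda_K|\ge0.9|\lambda_K|$. So neither Theorem \ref{main} nor the original theorem reaches the weak signal networks, with $|\hat\lambda_{K+1}|\approx|\hat\lambda_K|$, on which the extra eigenvector helps in practice. Lemma \ref{pop} does not require $U$ to be close to the population eigenvectors, and it may be useful in studying that regime.

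\end{document}
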